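# Translating Spatial Preferences between $p$-Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial models place voters and alternatives in a normed space and let each voter rank the alternatives by distance. Every profile with $n$ voters and $m$ alternatives has such a representation in dimension $\min\{n,m-1\}$ under every $p$-norm. This leaves open whether the choice of $p$ matters in low dimension, or whether a wrong choice can be repaired by adding boundedly many coordinates. We answer this question for strict rankings. Let $d\ge2$ and $1<q<\infty$. The profiles that are $d$-dimensional under the $p$-norm have bounded dimension under the $q$-norm if and only if $p=q$, or $p\in\{1,\infty\}$, or $p$ is an even integer. Hence the exponents in $(1,\infty)$ other than the even integers are pairwise incomparable, and each is strictly more expressive than the Euclidean norm. The proof recovers the exponent from ordinal data by showing that the singularities of a $q$-norm cannot cancel. It uses compactness and gives no growth rate for the dimension.

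## 1 Introduction

Anyone who fits a spatial model to rankings must choose a dimension and a norm. The dimension is usually treated as the measure of the model's capacity, and the norm is chosen for convenience. This is harmless if whatever one norm expresses in few dimensions can be expressed by another norm in a few more. We determine when that is the case for $p$-norms.

**Motivation and Related Work.** Bogomolnaia and Laslier [1] showed that dimension $\min\{n,m-1\}$ suffices for all profiles under the Euclidean norm, and Chen et al. [4] did the same for the Manhattan norm. Zeitlin and Coupette [13] obtained this bound for every $p$-norm; related constructions appear in [8]. The bound does not depend on $p$, so it cannot guide the choice of a norm. It also says little about dimensions far below $n$ and $m$, where Thorburn et al. [12] found that Euclidean models can miss almost all profiles. Zeitlin and Coupette therefore ask whether and when a change of norm can improve accuracy, and they propose comparing the profiles that different norms represent.

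The comparisons we know of keep the dimension fixed. Chen et al. [4] and Escoffier et al. [6] show that the Manhattan and Euclidean planes represent different profiles. Such a difference may disappear once extra coordinates are allowed: as we will see, every strict profile from the Manhattan plane is Euclidean in dimension five. We look for differences that no fixed number of coordinates removes.

**Formal Setting and Intuition.** A *profile* $\mathcal P$ lists a strict ranking $\succ_i$ of a finite set of alternatives for each of finitely many voters $i$. We write $\ell_p^d$ for $(\mathbb R^d,\|\cdot\|_p)$.

**Definition 1 (Representation, rank embedding).** A real matrix $U$ *represents* $\mathcal P$ if $a\succ_i b$ implies $U(i,a)<U(i,b)$. Following [13], $\mathcal P$ *rank-embeds* into $\ell_q^D$ if it is represented by $\|f(i)-g(a)\|_q$ for some points $f(i),g(a)\in\mathbb R^D$. The least such $D$ is $\dim_q\mathcal P$.

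**Definition 2 (Translation).** The space $\ell_p^d$ *translates into the $q$-norm* if there is a $D$ such that $\dim_p\mathcal P\le d$ implies $\dim_q\mathcal P\le D$, whatever the numbers of voters and alternatives.

A translation is much weaker than a metric embedding. Voters and alternatives may be moved by unrelated maps, these maps may depend on the profile, and each voter's distances may be distorted by an increasing function of her own. In particular, the rankings may be encoded in tiny differences between large distances. All translations built in Section 2 work in this way, so a lower bound has to control such cancellation.

**Main Contributions and Techniques.** In Section 2, we state the classification (Theorem 1) and construct the translations. For $d\ge2$, the classification decides every pair $(p,q)$ with $1<q<\infty$, and in the plane it decides every pair. We also deduce that for non-even $p\in(1,\infty)$, fitting a random planar profile with any other exponent in any fixed dimension gets a constant fraction of the comparisons wrong.

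Section 3 contains the main work. We show that for non-even $p\in(1,\infty)$, the plane $\ell_p^2$ translates into no other $q$-norm with finite $q$, even if an inner-product term of bounded rank is added to the model (Theorem 2). For even $q$, this is a statement about monotone rank [10]. For all other $q$, the matrices $\|f(i)-g(a)\|_q^q$ have unbounded rank, and a rank bound cannot separate the norms. We instead show that a translation would produce a curve $\gamma$ in $\ell_q^D$ with $\|\gamma(t)-\gamma(t')\|_q=|t-t'|^{p/q}$, which forces $p=q$.

We use several known tools: the Grauert–Hironaka division theorem (see [7]), the normalization of analytic families used by Denef and van den Dries [5], the extraction of geometric subsequences as in Bukh and Matoušek [2], and a special case of the theorem of Le Donne et al. [9] on snowflake metrics. We include proofs of the forms we need.

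## 2 Translations between $p$-Norms

**Theorem 1 (Classification of translations).** *Let $d\ge2$ and $1\le p\le\infty$.*

1. *For $1<q<\infty$, the space $\ell_p^d$ translates into the $q$-norm if and only if $p=q$, or $p\in\{1,\infty\}$, or $p$ is an even integer.*
2. *For $q\in\{1,\infty\}$ and $1<p<\infty$, it does not translate into the $q$-norm.*

Since $\ell_1^2$ and $\ell_\infty^2$ are isometric, no case remains for $d=2$. We first give the constructions and then turn to the obstructions.

### 2.1 Norms That Translate

The constructions pass through matrices of low rank.

**Lemma 1 (From inner products to distances).** *If a matrix of rank at most $L$ represents $\mathcal P$, then $\dim_q\mathcal P\le L+1$ for all $1<q<\infty$.*

*Proof.* Write the matrix as $\langle\alpha(i),\beta(a)\rangle$ with vectors in $\mathbb R^L$. For $l\le L$, put $g_l(a)=\operatorname{sgn}(\beta_l(a))|\beta_l(a)|^{1/(q-1)}$. After scaling $\beta$ down, we can add a last coordinate so that $\|g(a)\|_q=1$ for all $a$. With $f(i)=-\delta(\alpha(i),0)$,
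$$\|f(i)-g(a)\|_q^q=1+q\delta\langle\alpha(i),\beta(a)\rangle+o(\delta).$$
Any sufficiently small $\delta>0$ preserves the finitely many strict comparisons. ∎

**Proposition 1 (Polyhedral and even norms).** *Let $1<q<\infty$ and $\dim_p\mathcal P\le d$. Then $\dim_q\mathcal P$ is at most $2^d+1$ if $p=1$, at most $2d+1$ if $p=\infty$, and at most $(p-1)d+2$ if $p$ is an even integer.*

*Proof.* For even $p$, expand $\sum_k(v_k-a_k)^p$ and delete the terms that depend only on the voter $v$. The remaining matrix has rank at most $(p-1)d+1$.

For $p\in\{1,\infty\}$, write $\|z\|_p=\max_{l\le F}\langle e_l,z\rangle$, where $F=2^d$ or $F=2d$, respectively. The matrix $\sum_l\exp(T\langle e_l,a-v\rangle)$ has rank at most $F$ and represents $\mathcal P$ for large $T$. In both cases, Lemma 1 applies. ∎

### 2.2 Norms That Do Not Translate

For polyhedral targets, it suffices to count last-ranked alternatives, as in [6].

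**Proposition 2 (Polyhedral targets).** *For $1<p<\infty$, the plane $\ell_p^2$ translates into neither the $1$-norm nor the $\infty$-norm.*

*Proof.* Suppose that a voter $v$ ranks $a$ last under the norm $\max_{l\le F}\langle e_l,\cdot\rangle$, and that $e_l$ attains $\|a-v\|$. Then $a$ is the unique alternative maximizing $\langle e_l,\cdot\rangle$. So at most $F$ alternatives are ever ranked last.

In $\ell_p^2$, take any number of distinct unit vectors $a_i$ as alternatives, and place voter $i$ at $-a_i$. By strict convexity, she ranks $a_i$ last. A small perturbation removes all ties. ∎

*Proof of Theorem 1.* Proposition 1 gives the translations, and the case $p=q$ is trivial. As $\ell_p^d$ contains $\ell_p^2$, the negative statements follow from Proposition 2 and from Theorem 2 below. ∎

The obstructions also occur in random data.

**Corollary 1 (Error under the wrong exponent).** *Let $1<p<\infty$ not be an even integer, let $q\in[1,\infty]\setminus\{p\}$, and fix $D$. Draw $n$ voters and $m$ alternatives independently and uniformly from $[0,1]^2$, and rank by $\ell_p$-distance. There is an $\varepsilon=\varepsilon(p,q,D)>0$ such that, with probability tending to one as $n,m\to\infty$, every placement in $\ell_q^D$ fails to reproduce at least $\varepsilon nm^2$ of the comparisons $a\succ_i b$.*

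*Proof.* Take a configuration in $\ell_p^2$ whose profile does not rank-embed into $\ell_q^D$, and scale it into the open unit square. The profile is unchanged if each point moves within a small neighborhood. We may take these neighborhoods disjoint among the voters and among the alternatives. For some $\delta>0$, with probability tending to one, each contains at least a $\delta$-fraction of the corresponding sample.

Fix a placement in $\ell_q^D$, and select one sample point uniformly from each neighborhood. The selection always contains a failed comparison, and it contains any given comparison with probability at most $1/(\delta^3nm^2)$. So $\varepsilon=\delta^3$ works. ∎

## 3 Planar Preferences That Require Their Own Norm

**Theorem 2 (Non-even exponents cannot be replaced).** *Let $1<p<\infty$ not be an even integer, and let $1\le q<\infty$ with $q\ne p$. For all $D$ and $L$, some profile rank-embeds into $\ell_p^2$ but is not represented by any matrix*
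$$\|f(i)-g(a)\|_q^q+\langle\alpha(i),\beta(a)\rangle,\qquad f(i),g(a)\in\mathbb R^D,\quad \alpha(i),\beta(a)\in\mathbb R^L.$$

We fix such $p$ and $q$ throughout this section. The proof distinguishes coordinates in which voters and alternatives stay apart from coordinates in which they interlace. The former contribute only finite rank in the limit, however much they cancel (Section 3.1). The latter cannot cancel (Section 3.2). We then pass to a limiting representation (Section 3.3) and read off the exponent (Section 3.4).

### 3.1 Coordinates That Stay Apart

**Definition 3 (Flat matrix).** For $0<\varepsilon<1$, a matrix $V$ is *$(L,\varepsilon)$-flat* if
$$V_{ij}=\sum_{l=1}^L\alpha_{il}\beta_{jl}(1-u_{il}w_{jl})^q\qquad\text{with all }|u_{il}|,|w_{jl}|\le\varepsilon.$$
No bound is imposed on $\alpha$ and $\beta$.

Matrices of rank at most $L$ are $(L,\varepsilon)$-flat. Flatness is preserved by scaling rows and columns, and adding matrices adds their values of $L$. Put $L_0=\lfloor q\rfloor+1$. For real numbers $f_i,g_j$, the matrix $|f_i-g_j|^q$ is $(L_0,\varepsilon)$-flat in each of the following cases.

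- **(F1)** For some $c$ and $\tau>0$, all $|f_i-c|\le\varepsilon^2\tau$ and all $|g_j-c|\ge\tau$, or the same holds with $f$ and $g$ exchanged.
- **(F2)** One of $f$ and $g$ is constant.
- **(F3)** The exponent $q$ is an even integer, or it is an odd integer and all $f_i$ lie weakly on one side of all $g_j$.

For (F1), take $\beta_j=|g_j-c|^q$, $u_i=(f_i-c)/(\varepsilon\tau)$, and $w_j=\varepsilon\tau/(g_j-c)$. In the other cases, the rank is at most $L_0$.

We want to show that limits of flat matrices have finite rank. Truncating the binomial series does not prove this, because the terms may cancel beyond any fixed power of $\varepsilon$. We use division of power series instead.

Let $\mathbb R\{w\}$ be the ring of convergent power series in $w=(w_1,\dots,w_L)$. A *monomial* of $\mathbb R\{w\}^L$ is a monomial in $w$ times a standard basis vector. Give the variables and the basis vectors positive weights that are linearly independent over $\mathbb Q$, so that distinct monomials have distinct total weights. The *initial monomial* of a nonzero element is the lightest one occurring in it. Below, $t$ is a finite list of further variables.

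**Lemma 2 (Division).** *Let $v_1,\dots,v_r\in\mathbb R\{t,w\}^L$, where $v_m(0,\cdot)$ is nonzero with initial monomial $\mu_m$. Every $E\in\mathbb R\{t,w\}^L$ can be written as $\sum_mQ_mv_m+E'$, where $Q_m\in\mathbb R\{t,w\}$ and no monomial of $E'$ is a multiple of any $\mu_m$.*

*Proof.* Give the variables $t$ weights exceeding those of all $\mu_m$, and scale $v_m$ so that $\mu_m$ has coefficient one. Consider the norm $\sum|\text{coefficient}|\,\delta^{\text{weight}}$. For small $\delta>0$, the norm of $E$ is finite and $\|v_m-\mu_m\|\le\frac12\|\mu_m\|$ for all $m$. Rewrite each term of $E$ of the form $M\mu_m$ as $Mv_m+M(\mu_m-v_m)$, and move the other terms to $E'$. What remains to be processed has at most half the norm of $E$. Iterating gives convergent series $Q_m$ and $E'$. ∎

**Lemma 3 (Limits of flat matrices).** *Let $S$ be a possibly infinite real matrix, and fix $L$. Suppose that for every $\varepsilon\in(0,1)$, each finite submatrix of $S$ is entrywise within $\varepsilon$ of an $(L,\varepsilon)$-flat matrix. Then $S$ has finite rank.*

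*Proof.* It suffices to treat matrices indexed by $\mathbb N\times\mathbb N$. Scaling the columns to bound the entries with $i\le j$, and then the rows to bound the rest, we may assume $|S_{ij}|\le1$. For each $n\ge2$, choose an $(L,1/n)$-flat matrix $V$ within $1/n$ of the leading $n\times n$ block. We suppress the index $n$ and pass freely to subsequences. All estimates are uniform in $i,j\le n$ as $n\to\infty$.

For $R\in\mathbb R\{w\}^L$, let $[R]_j=\langle\beta_j,R(w_j)\rangle$, where $\beta_j,w_j\in\mathbb R^L$ come from Definition 3. We work with rows of the form
$$R_i=\sum_{\gamma}\alpha_{i\gamma}E_\gamma(t,u_i,\cdot).$$
Here the finitely many $E_\gamma\in\mathbb R\{t,u,w\}^L$ do not depend on $n$, the real numbers $\alpha_{i\gamma}$ may, and $t$ is evaluated along a sequence tending to zero. Initially $t$ is empty, $E_l=(1-u_lw_l)^q\mathbf e_l$, and $[R_i]_j=V_{ij}$.

After $r$ rounds, we will also have $v_1,\dots,v_r\in\mathbb R\{t,w\}^L$, with monomials $\mu_m$ as in Lemma 2, and positive numbers $\rho_1,\dots,\rho_r$ depending on $n$, such that:

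- (a) $[R_i]_j=O(1)$ and $\rho_m[v_m(t,\cdot)]_j=O(1)$;
- (b) $\alpha_{i\gamma}=O(\rho_m)$ for every $m\le r$;
- (c) no monomial of any $R_i$ is a multiple of any $\mu_m$;
- (d) $V_{ij}-[R_i]_j$ is within $o(1)$ of a matrix of rank at most $1+\dots+r$.

These conditions hold for $r=0$. A round has three steps.

*Step 1: Normalization.* For each monomial $\mu$ of $\mathbb R\{w\}^L$, its coefficients in the series $E_\gamma$ form a vector $(e_{\mu\gamma})_\gamma$ over $\mathbb R\{t,u\}$. This ring is Noetherian, so the vectors with $\mu$ in some finite set $\Gamma$ generate all others. By Krull's intersection theorem, submodules of a finite free module over $\mathbb R\{t,u,w\}$ are closed in the topology of the maximal ideal. Hence $E_\gamma=\sum_{\mu\in\Gamma}e_{\mu\gamma}\tilde E_\mu$ for all $\gamma$, with convergent $\tilde E_\mu$.

Rewriting $R_i$ in terms of the $\tilde E_\mu$, we may therefore assume that each $\alpha_{i\gamma}$ is the coefficient of a fixed monomial in $R_i$. This preserves (a)–(d).

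*Step 2: Choice of a divisor.* Let $\rho_{r+1}=\max_{i,\gamma}|\alpha_{i\gamma}|$. If it vanishes for infinitely many $n$, stop. Otherwise, let row $i_*$ attain it, and pass to a subsequence on which $(\alpha_{i_*\gamma}/\rho_{r+1})_\gamma$ converges. Append to $t$ both $u_{i_*}$ and the difference between this vector and its limit. Then $R_{i_*}=\rho_{r+1}v_{r+1}(t,\cdot)$ for a series $v_{r+1}$ independent of $n$.

The coefficients of $v_{r+1}(0,\cdot)$ are the limits of those of $R_{i_*}/\rho_{r+1}$. So $v_{r+1}(0,\cdot)\ne0$ by Step 1, and by (c), its initial monomial $\mu_{r+1}$ is not a multiple of an earlier $\mu_m$. Conditions (a) and (b) hold for $m=r+1$.

*Step 3: Division.* By Lemma 2, with parameters $(t,u)$, write $E_\gamma=\sum_{m\le r+1}Q_{\gamma m}v_m+E'_\gamma$. Replace $E_\gamma$ by $E'_\gamma$. This gives (c) and changes $[R_i]_j$ by
$$\sum_{m\le r+1}\Big(\sum_\gamma\frac{\alpha_{i\gamma}}{\rho_m}Q_{\gamma m}(t,u_i,w_j)\Big)\,\rho_m[v_m(t,\cdot)]_j.$$
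Since $Q_{\gamma m}(t,u_i,w_j)=Q_{\gamma m}(0)+o(1)$, the change is bounded and within $o(1)$ of a matrix of rank at most $r+1$. This gives (a) and (d).

By Dickson's lemma, there is no infinite sequence of monomials in which none is a multiple of an earlier one. So the process stops. At that point, all $R_i$ vanish along a subsequence, and (d) bounds the rank of $S$. ∎

### 3.2 Coordinates That Interlace

For an exponent $\nu\ge1$, define
$$P_\nu(f,g)=|g|^\nu\sum_{0\le j\le\nu}\binom\nu j\Big(-\frac fg\Big)^j\quad(g\neq0),\qquad P_\nu(f,0)=0,$$
and let $\kappa_\nu(z)=|1-z|^\nu-P_\nu(1,z)$. The kernel $P_\nu$ has rank at most $\lfloor\nu\rfloor+1$, and
$$|f-g|^\nu=P_\nu(f,g)+|f|^\nu\kappa_\nu(g/f),\tag{1}$$
where the last term is read as zero if $f=0$.

The function $\kappa_\nu$ is bounded, and by the binomial series, it tends to zero at $\pm\infty$. If $\nu$ is not an integer, then $\kappa_\nu(z)\to1$ as $z\to0$. If $\nu$ is odd, then $\kappa_\nu(z)\to2$ as $z\searrow0$. In either case, we denote the right limit at zero by $\kappa_\nu^+$. Because it is positive, interlacing coordinates produce triangular matrices, which Lemma 3 forbids flat matrices to cancel.

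**Lemma 4 (No long alternation).** *Suppose that $q$ is not an even integer, and fix $D$ and $L$. There are $n$, $C$, and $\varepsilon>0$ with the following property. Let*
$$U_{ij}=V_{ij}+\sum_{k=1}^D|f_{ik}-g_{jk}|^q\qquad(i,j\le n),$$
*where $V$ is $(L,\varepsilon)$-flat, and let $r_i\ge0$ satisfy $r_i^q\ge C\max_{j,j'}|U_{ij}-U_{ij'}|$. Then for every coordinate $k$, the chain*
$$z_1<B_1<z_2<B_2<\dots<z_n<B_n$$
*fails for both of the following choices of points and intervals:*

1. *$z_i=g_{ik}$ and $B_i=[f_{ik}-r_i,\,f_{ik}+r_i]$;*
2. *$z_i=|g_{ik}-c|$ and $B_i=[\frac12|f_{ik}-c|,\,2|f_{ik}-c|]$, provided that $q$ is not an integer and $|f_{ik}-c|>r_i$ for all $i$.*

*Proof.* Suppose that there are counterexamples with $n,C\to\infty$ and $\varepsilon\to0$. We repeatedly pass to subsequences of the indices $1,\dots,n$ whose length still tends to infinity. All estimates are uniform in the remaining indices.

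*Step 1: A normal form for each coordinate.* Drop the index $k$. Call the coordinate *flat* if $|f_i-g_j|^q$ is $(L_0,o(1))$-flat. Call it *falling* if, for some $c$, the numbers $\sigma_i=|f_i-c|>0$ satisfy $\sigma_{i+1}=o(\sigma_i)$ and
$$|f_i-g_j|^q=P_q(f_i-c,g_j-c)+\sigma_i^q\big(\kappa_q^+\mathbf 1[j>i]+o(1)\big)\qquad(j\ne i).\tag{2}$$
Call it *rising* if it is falling after the order of the indices is reversed. These properties pass to subsequences. We claim that one of them can be achieved.

Make $f_i$ constant or strictly monotone. In the first case, (F2) applies. In the second, color the triples $i<j<l$ by whether $|f_j-f_i|\le|f_l-f_j|$, and apply Ramsey's theorem. Let $c$ be the first term if the inequality always holds and the last term if it never does, and discard that index. Up to reversal, we now have $\sigma_{i+1}\le\sigma_i/2$, and $f_i-c$ has constant sign.

Put $\gamma_j=|g_j-c|$. Color the pairs $i<j$ by the truth values of $\gamma_j<\sigma_i$ and $\gamma_i<\sigma_j$, and apply Ramsey's theorem again.

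- If neither holds, then $\gamma_j\ge\sigma_1$ for $j>1$. After discarding the first half of the indices, (F1) applies.
- If both hold, then all $\gamma_j$ but the last are below the last $\sigma_i$. After discarding the second half, (F1) applies.
- It is impossible that only the second holds, as this gives $\sigma_1\le\gamma_2<\sigma_3$.
- If only the first holds, keep widely spaced indices and make the sign of $g_j-c$ constant. Then $\gamma_j/\sigma_i$ tends to zero for $j>i$ and to infinity for $j<i$. If $q$ is odd and $f_i-c$, $g_j-c$ have opposite signs, (F3) applies. Otherwise, (1) gives (2).

*Step 2: The coordinate with the chain.* We can make this coordinate falling or rising with $\sigma_i\ge r_i$. For choice 1, run Step 1. The chain puts us in the last case above, with equal signs, and $c$ lies outside each remaining $B_i$. For choice 2, use the given $c$. Then $\sigma_{i+1}>4\sigma_i$, and keeping widely spaced indices makes the coordinate rising.

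*Step 3: Adding the coordinates.* Put all coordinates into normal form. Let $\Lambda_i$ be the sum of $\kappa_q^+\sigma_i^q$ over the falling coordinates, and let $\Lambda_i'$ be the sum over the rising ones. If both kinds occur, then $\Lambda_i/\Lambda_i'$ is multiplied by $o(1)$ from each index to the next. After keeping about half of the indices and possibly reversing them, we may thus assume $\Lambda_i'=o(\Lambda_i)$.

By Step 2, $U_{ij}-U_{i1}=o(\Lambda_i)$. Summing over the coordinates and dividing row $i$ by $\Lambda_i$, we find that off the diagonal, $\mathbf 1[j>i]$ is within $o(1)$ of an $(L+DL_0+1,o(1))$-flat matrix. Keep the odd rows and the even columns. Then the infinite triangular matrix of ones satisfies the hypothesis of Lemma 3, although its rank is infinite. ∎

### 3.3 A Limiting Representation

From now on, a voter is a number $x\in\mathbb R$, an alternative is a pair $a=(s,y)\in\mathbb R^2$, and $x$ prefers smaller values of
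$$N_x(a)=y+|s-x|^p.$$
Every finite configuration without ties rank-embeds into $\ell_p^2$: send $x$ to $(x,0)$ and $(s,y)$ to $(s,(T+y)^{1/p})$ for large $T$.

Call $D\ge0$ *feasible* if there is an $L$ with the following property. For all finite sets of voters and alternatives and every $\varepsilon\in(0,1)$, there are maps $f,g$ into $\mathbb R^D$ and an $(L,\varepsilon)$-flat matrix $V$ such that
$$U(x,a)=V(x,a)+\|f(x)-g(a)\|_q^q\quad\text{satisfies}\quad N_x(a)<N_x(b)\Rightarrow U(x,a)<U(x,b).\tag{3}$$
**Assume that Theorem 2 fails.** Since ties can be broken by a small perturbation, some $D$ is feasible. Fix the least one. If $q$ is even, then $D=0$ by (F3).

To compare quantities of very different sizes, we use a $\mathfrak c^+$-saturated elementary extension ${}^*\mathbb R$ of the ordered field $\mathbb R$ with the function $|\cdot|^q$, where $\mathfrak c=|\mathbb R|$ (see [3]). It has two properties. By *transfer*, the same first-order statements with real parameters hold in $\mathbb R$ and ${}^*\mathbb R$. By *saturation*, a system of at most $\mathfrak c$ first-order conditions is solvable in ${}^*\mathbb R$ if each finite subsystem is. An element $z$ is *finite* if $|z|$ is bounded by a real number. It then differs infinitesimally from a unique real number $\operatorname{st}z$.

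By saturation, (3) holds for all $x\in\mathbb R$ and $a,b\in\mathbb R^2$ at once, with $f,g,V$ taking values in ${}^*\mathbb R$, and with $V$ being $(L,\varepsilon)$-flat for every real $\varepsilon\in(0,1)$. Transfer and Lemma 3 give the following principle.

> **(★)** Let a matrix over ${}^*\mathbb R$ have finite entries and be $(L',\varepsilon)$-flat for a fixed $L'$ and every real $\varepsilon\in(0,1)$. Then its standard part has finite rank.

A set $Y$ is *thick* in an open interval $I\supseteq Y$ if it is non-meager in every open subinterval of $I$. Every non-meager set has a thick subset. A *patch* is a pair $(Y,A)$ such that, for some open intervals $I$ and $J$, the set $Y$ is thick in $I$ and $A$ is a dense subset of $I\times J$. If we color $Y$ with countably many colors and $A$ with finitely many, there is a subpatch on which both colorings are constant: first choose a thick subset of a color class of voters, and then a class of alternatives that is dense in a box above it.

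**Lemma 5 (Alternatives follow voters).** *There is a real $\varepsilon_0\in(0,1)$ such that no matrix $|f_k(x)-g_k(a)|^q$ is $(L_0,\varepsilon_0)$-flat on a patch. In particular, if $Y$ is thick in $I$ and $|f_k-c|\le\tau$ on $Y$, where $\tau>0$, then $|g_k-c|<\tau/\varepsilon_0^2$ on $I\times\mathbb R$ outside a nowhere dense set.*

*Proof.* The maps $(x,s,y)\mapsto(x_0+\rho x,\ x_0+\rho s,\ y_0+\rho^py)$ with $\rho>0$ preserve all comparisons. Using such a map and a small perturbation, we can move any finite configuration into any patch while keeping its strict comparisons. If no $\varepsilon_0$ existed, we could therefore absorb one coordinate into $V$ for every $\varepsilon$. By transfer, $D-1$ would be feasible. The second statement follows from (F1). ∎

**Lemma 6 (Coordinates are not too large).** *There is a real $C_0>0$ with the following property. Suppose that $|U(x,a)-U(x,b)|\le\lambda(x)$ on a patch. Then there is a $c\in{}^*\mathbb R^D$ such that $\|f(x)-c\|_q^q\le C_0\lambda(x)$ for all voters of some subpatch.*

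*Proof.* We may assume $D\ge1$, so $q$ is not even. Lemma 4 holds in ${}^*\mathbb R$ by transfer. With its constant $C$, put $r(x)=(C\lambda(x))^{1/q}$. We treat the coordinates one after another and drop the index $k$. It suffices to obtain $|f(x)-c|\le r(x)$ on a subpatch.

We use one observation twice. Suppose that each voter has a closed interval $B(x)$, each alternative has a point $z(a)$, and the increasing chains that alternate between them have bounded length. Color each voter and alternative by the length of the longest chain ending there. On a subpatch where both colorings are constant, $B(x)<z(a)$ and $z(a')<B(x')$ cannot both occur. By saturation, there is a $t$ such that, throughout this subpatch, either $\min B(x)\le t\le z(a)$ or $z(a)\le t\le\max B(x)$.

Apply this with choice 1 of Lemma 4. After reflecting the coordinate if necessary, we obtain $c$ with $f(x)-r(x)\le c\le g(a)$. On a further subpatch, either $|f(x)-c|\le r(x)$ throughout, as desired, or $\sigma(x):=c-f(x)>r(x)$ throughout. We show that the second case contradicts Lemma 5.

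For integer $q$, this is (F3). Otherwise, apply the observation with choice 2. On a subpatch, we get
$$\sigma(x)/2\le t\le g(a)-c\qquad\text{or}\qquad 0\le g(a)-c\le t\le2\sigma(x).$$
In the first case, all $f(x)$ lie in $[c-2t,c]$ and all $g(a)$ are at least $c+t$. Cut this interval into finitely many pieces of length at most $\varepsilon_0^2t$, and pass to a subpatch on which $f$ stays in one piece. Then (F1) applies. In the second case, (F2) applies if $t=0$. If $t>0$, all $g(a)$ lie in $[c,c+t]$ and all $f(x)$ are at most $c-t/2$, so cutting $[c,c+t]$ again leads to (F1). ∎

Next, we fix a scale for each voter. Let
$$O=\{(s,y):0\le y\le1-|2s|^p\},\qquad I_0=(0,\tfrac14),\qquad J_0=(0,\tfrac12).$$
The set $O$ is convex and contains $I_0\times J_0$. For $x\in I_0$, the function $N_x$ has the unique minimizer $a_x^-=(x,0)$ on $O$. It also has a unique maximizer $a_x^+$, which lies on the upper boundary at $s=-x/(2^{p/(p-1)}-1)$, the only critical point of $|s-x|^p-|2s|^p$. All the points $a_x^\pm$ are distinct. For $a\in O$, put
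$$\lambda(x)=U(x,a_x^+)-U(x,a_x^-),\qquad K(x,a)=\operatorname{st}\frac{U(x,a)-U(x,a_x^-)}{\lambda(x)}\in[0,1].$$
Let $h_x(t)=\sup\{K(x,a):a\in O,\ N_x(a)<t\}$, with $\sup\emptyset=0$. This function is non-decreasing, and by (3),
$$h_x(t)\le K(x,a)\le h_x(t')\qquad\text{whenever }t\le N_x(a)<t'.\tag{4}$$
In particular, $K(x,a)=h_x(N_x(a))$ if $h_x$ is continuous at $N_x(a)$.

A linear relation between rows of $K$ is thus a functional equation of the kind studied in web geometry [11]. For our equation, the singularity of $|\cdot|^p$ gives a direct argument.

**Lemma 7 (Singularities of different voters are independent).** *Let $x_1,\dots,x_n$ be distinct, let $\eta_1,\dots,\eta_n$ be bounded measurable functions, and let $J$ be an open interval. Suppose that for a dense set of $s$ near $x_1$, we have $\sum_i\eta_i(y+|s-x_i|^p)=0$ for almost all $y\in J$. Then $\eta_1$ is almost everywhere constant on $J$.*

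*Proof.* For $\chi\in C_c^\infty(J)$, the functions $G_i(u)=\int\chi(y)\eta_i(y+u)\,dy$ are smooth, and $\sum_iG_i(|s-x_i|^p)=0$ for all $s$ near $x_1$. The terms with $i\ne1$ are smooth there. So
$$G_1(|t|^p)=G_1(0)+G_1'(0)|t|^p+o(|t|^p)$$
is smooth at $t=0$. As $p$ is not an even integer, $0=G_1'(0)=-\int\chi'\eta_1$ for every $\chi$. ∎

**Lemma 8 (Coordinates are not too small).** *For every $c\in{}^*\mathbb R^D$, the ratio $\|f(x)-c\|_q^q/\lambda(x)$ is infinitesimal for only finitely many $x\in I_0$. In particular, $D\ge1$ and $q$ is not even.*

*Proof.* Suppose that there are infinitely many such voters. Apply (1) in each coordinate, with the origin moved to $c$. As $\kappa_q$ is bounded, the last terms are infinitesimal after division by $\lambda(x)$. By (★), the corresponding rows of $K$ have finite rank. Hence there are distinct voters $x_1,\dots,x_n$ and nonzero reals $t_i$ with $\sum_it_iK(x_i,\cdot)=0$ on $O$.

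By Lemma 7 and monotonicity, each $h_{x_i}$ equals a constant $k_i$ on $J_0$. Let $T_i=\sup\{t:h_{x_i}(t)=k_i\}\in[\frac12,\infty]$. By (4), we have $K(x_i,a)=k_i$ if $0<N_{x_i}(a)<T_i$, and $K(x_i,a)>k_i$ if $N_{x_i}(a)>T_i$. Evaluating the relation at $a_0=(\frac18,\frac18)$ gives $\sum_i t_ik_i=0$, so
$$\sum_it_i\big(K(x_i,a)-k_i\big)=0\qquad(a\in O).\tag{5}$$

Suppose that $T_i<\max_ON_{x_i}$ for some $i$. Then the interior of $O$ contains a point above the graph $y=\min_i(T_i-|s-x_i|^p)$, and it contains the point $a_0$ below this graph. It therefore contains an arc of the graph. Two finite functions in the minimum agree at no more than one point, because $|s-x|^p-|s-x'|^p$ is strictly monotone in $s$ for $x\neq x'$. So at some point of the arc, a single index attains the minimum. Just above this point, exactly one term of (5) is nonzero, which is impossible.

Hence $K(x_i,a)=k_i$ for all $i$ and all $a\in O\setminus\{a_{x_i}^\pm\}$. Evaluating (5) at $a_{x_1}^-$ and $a_{x_1}^+$ now gives $0=k_1=1$. ∎

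### 3.4 Recovering the Exponent

Lemmas 6 and 8 show that the remaining coordinates act on the same scale as the preferences. This lets us compare the two exponents in a real-valued identity.

**Proposition 3 (Agreement up to finite rank).** *Under our assumption that Theorem 2 fails, there are a thick set $Y$, a finite-to-one map $\phi:Y\to\mathbb R^D$, and a function $b:Y\to[0,\infty)$ such that*
$$W(x,x')=\|\phi(x)-\phi(x')\|_q^q-b(x)|x-x'|^p$$
*has finite rank on $Y\times Y$.*

*Proof.* *Step 1: A common scale.* Apply Lemma 6 to the patch $(I_0,I_0\times J_0)$, then Lemma 8, and then a countable coloring. We obtain a center $c$, a real $\theta>0$, and a set $Y$ thick in an interval $I\subseteq I_0$, such that
$$\theta\lambda(x)\le\|f(x)-c\|_q^q\le C_0\lambda(x)\qquad(x\in Y).$$

Choose an integer $M\ge2^qC_0/\theta$, and shrink $I$ so that $|I|^p<1/(10M)$. Fix $s_0\in I$. Let $a_m=(s_0,\frac m{2M})$ for $0\le m\le M$, and let $J_m$ be the open middle third of $(\frac{m-1}{2M},\frac m{2M})$. Every voter in $I$ ranks all of $I\times J_m$ strictly between $a_{m-1}$ and $a_m$. The increments $U(x,a_m)-U(x,a_{m-1})$ sum to at most $\lambda(x)$, so one of them is at most $\lambda(x)/M$.

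Pass to a thick set of voters with the same such $m$, and apply Lemma 6 to the alternatives at heights in $J_m$. After shrinking $Y$ and $I$, we get a center $c'$ with $\|f(x)-c'\|_q^q\le2^{-q}\theta\lambda(x)$ on $Y$. Put $\tau=\|c-c'\|_q$. By the triangle inequality, $\lambda(x)/\tau^q$ lies between two positive real constants on $Y$.

*Step 2: Standard parts.* Define
$$\omega(x)=\operatorname{st}\frac{\lambda(x)}{\tau^q},\qquad\phi(x)=\operatorname{st}\frac{f(x)-c}\tau,\qquad\psi(a)=\operatorname{st}\frac{g(a)-c}\tau.$$
The map $\phi$ is bounded. It is finite-to-one by Lemma 8, applied to the centers $c+\tau\zeta$ with $\zeta\in\mathbb R^D$. By Lemma 5, $\psi$ is defined on $I\times J_0$ outside a nowhere dense set. On this domain,
$$S(x,a)=\omega(x)K(x,a)-\|\phi(x)-\psi(a)\|_q^q$$
is the standard part of $(V(x,a)-U(x,a_x^-))/\tau^q$. By (★), it has finite rank $r$.

*Step 3: Replacing alternatives by voters.* For each rational open box $G\subseteq\mathbb R^{1+D}$, delete $\{x\in Y:(x,\phi(x))\in G\}$ from $Y$ if this set is meager. The set $Y$ remains thick. Now, for every $x'\in Y$ and real $\delta>0$, the set of voters $x\in Y$ with $|x-x'|<\delta$ and $\|\phi(x)-\phi(x')\|_\infty<\delta$ has a thick subset. Apply Lemma 5 to this subset with the center $c+\tau\phi(x')$, and let $\delta\to0$. For every $y\in J_0$, we obtain a sequence of alternatives $a\to(x',y)$ with $\psi(a)\to\phi(x')$.

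Take any linear relation $\sum_it_iS(x_i,\cdot)=0$, and pass to the limit along these sequences. By (4), for each $x'\in Y$ and all but countably many $y\in J_0$,
$$\sum_it_i\Big(\omega(x_i)h_{x_i}(y+|x'-x_i|^p)-\|\phi(x_i)-\phi(x')\|_q^q\Big)=0.$$
Fix a smooth probability density $\chi$ supported in $(0,\frac14)$, and put $H_x(u)=\omega(x)\int\chi(y)h_x(y+u)\,dy$. Integration gives
$$\sum_it_i\Big(H_{x_i}(u+|x'-x_i|^p)-\|\phi(x_i)-\phi(x')\|_q^q\Big)=0\qquad(x'\in Y,\ 0\le u\le\tfrac14).\tag{6}$$

*Step 4: The functions $H_x$ are affine.* Any $r+1$ voters satisfy a nontrivial relation (6). Differentiate it in $u$ and apply Lemma 7. Each voter with $t_i\ne0$ has $H_{x_i}$ affine on $[0,\frac14]$. So after deleting at most $r$ voters, every $H_x$ is affine there, with some slope $b(x)\ge0$. Since $|x-x'|^p<\frac14$, setting $u=0$ in (6) shows that $W(x,x')-H_x(0)$ has rank at most $r$. ∎

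We can now derive the contradiction.

*Proof of Theorem 2.* Take $Y$, $\phi$, $b$, and $W$ from Proposition 3, and fix $x'\in Y$. We claim that
$$\frac{\kappa_p^+\,b(x)\,|x-x'|^p}{\kappa_q^+\,\|\phi(x)-\phi(x')\|_q^q}\longrightarrow1\qquad\text{as }(x,\phi(x))\to(x',\phi(x')),\ x\in Y\setminus\{x'\}.\tag{7}$$
The denominator is positive for $x\ne x'$ near $x'$, because $\phi$ is finite-to-one.

Suppose that (7) fails. Then along some sequence $x_i$, the denominators $A_i$ and numerators $B_i$ satisfy $|A_i-B_i|\ge\delta(A_i+B_i)$ for a fixed $\delta>0$. Pass to a subsequence on which each of the $D+1$ sequences $x_i-x'$ and $\phi_k(x_i)-\phi_k(x')$ either vanishes identically, or has constant sign and successive ratios tending to zero. Apply (1) to each of them, with exponent $p$ or $q$. For a matrix $P$ of finite rank, we get
$$W(x_i,x_j)=P_{ij}+(A_i-B_i)\mathbf 1[j>i]+o(A_i+B_i)\qquad(i\ne j),$$
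uniformly as $\min\{i,j\}\to\infty$. Divide row $i$ of $W-P$ by $A_i-B_i$, and keep odd rows and even columns with large indices. We obtain triangular matrices of ones of every size as limits of matrices of bounded rank. This is impossible, so (7) holds.

Now fix a small $\varepsilon>0$. For each $x'\in Y$, choose an integer $m$ such that the ratio in (7) is within $\varepsilon$ of one whenever $(x,\phi(x))$ is within $1/m$ of $(x',\phi(x'))$. Color $x'$ by this $m$, by a rational box of diameter less than $1/m$ containing $(x',\phi(x'))$, and by $b(x')$ up to a factor $1+\varepsilon$, with a separate color for zero. Some color class is dense in an interval. On this class, $b$ is positive and
$$\|\phi(x)-\phi(x')\|_q=(1+O(\varepsilon))\,c_\varepsilon|x-x'|^{p/q}$$
for a constant $c_\varepsilon>0$. Extend $\phi$ by continuity to a closed interval, rescale, and let $\varepsilon\to0$. The Arzelà–Ascoli theorem yields a curve $\gamma:[0,1]\to\ell_q^D$ with $\gamma(0)=0$ and
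$$\|\gamma(t)-\gamma(t')\|_q=|t-t'|^\alpha,\qquad\alpha=p/q\ne1.$$

If $\alpha>1$, the points $0,\frac12,1$ violate the triangle inequality. The case $\alpha<1$ is excluded by [9]; here is a direct argument. By compactness, there is a sequence $t_1>t_2>\cdots$ tending to zero whose unit vectors $e_m=\gamma(t_m)/t_m^\alpha$ lie within $\frac12$ of each other. Then
$$t_1^\alpha-t_1^{\alpha-1}t_m\le(t_1-t_m)^\alpha=\big\|(t_1^\alpha-t_m^\alpha)e_1+t_m^\alpha(e_1-e_m)\big\|_q\le t_1^\alpha-\tfrac12t_m^\alpha.$$
This fails for large $m$, and the contradiction proves the theorem. ∎

## 4 Discussion and Conclusion

We compared $p$-norms by the strict profiles they represent, allowing any increase in dimension that does not depend on the numbers of voters and alternatives.

**Theoretical Results and Implications.** Theorem 1 arranges the exponents on three levels. The Manhattan and maximum norms form the lowest level: they translate into every $q$-norm with $1<q<\infty$, and no such norm translates back. The even exponents, including the Euclidean one, all translate into each other and form the middle level. Every remaining exponent lies strictly above them, and no two of these are comparable.

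This gives a precise answer to the question of Zeitlin and Coupette [13] about changing the norm. For $p=3$ or $p=3/2$, say, every profile satisfies $\dim_p\mathcal P\le\dim_2\mathcal P+2$, whereas $\dim_2\mathcal P$ is unbounded among profiles with $\dim_p\mathcal P\le2$. Leaving the Euclidean norm thus costs at most two dimensions and can save arbitrarily many. On the other hand, no exponent is safe for all data. By Corollary 1, planar data generated with a non-even $p\in(1,\infty)$ leave every other exponent with a positive error rate in each fixed dimension.

**Limitations and Future Work.** Our results concern strict rankings, and the translations in Proposition 1 rely on small perturbations that need not preserve ties. We have not treated the pair $(p,q)=(\infty,1)$ for $d\ge3$. Most importantly, the proof of Theorem 2 gives no explicit bound on the size of the separating profile, and hence none on the error rate in Corollary 1. We expect the general upper bound of $n$ dimensions to be attained up to a constant factor.

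**Conjecture 1 (Linear cost of the wrong exponent).** *Let $p,q\in(1,\infty)$ be distinct, with $p$ not an even integer. Then there are profiles with $n$ voters, $\dim_p\mathcal P\le2$, and $\dim_q\mathcal P=\Omega_{p,q}(n)$.*

It would also be useful to know whether the exponent remains identifiable when each voter may weight the coordinates differently. Such weights could balance the rising and falling coordinates in Lemma 4, so this case needs a further argument.

## References

[1] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics* 43 (2007), 87–98.

[2] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal* 163 (2014).

[3] C. C. Chang and H. J. Keisler. *Model Theory*. Third edition, North-Holland, 1990.

[4] J. Chen, M. Nöllenburg, S. Simola, A. Villedieu, and M. Wallinger. Multidimensional Manhattan preferences. *LATIN 2022*, 273–289.

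[5] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics* 128 (1988).

[6] B. Escoffier, O. Spanjaard, and M. Tydrichová. Euclidean preferences in the plane under $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. *Social Choice and Welfare* 63 (2024), 125–169.

[7] A. Galligo. Théorème de division et stabilité en géométrie analytique locale. *Annales de l'Institut Fourier* 29 (1979).

[8] A. Lassota, A. Vetta, and B. von Stengel. The Condorcet dimension of metric spaces. arXiv:2410.09201.

[9] E. Le Donne, T. Rajala, and E. Walsberg. Isometric embeddings of snowflakes into finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 146 (2018).

[10] C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

[11] L. Pirio. Abelian functional equations, planar web geometry and polylogarithms. arXiv:math/0212146.

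[12] L. Thorburn, M. Polukarov, and C. Ventre. Error in the Euclidean preference model. *IJCAI 2023*. arXiv:2208.08160.

[13] J. Zeitlin and C. Coupette. Real preferences under arbitrary norms. arXiv:2508.09046.
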